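# A Short Proof of the Greedy Guarantee for Diverse, High-Value Representatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The k-DHR problem of Wu, Gao, Agarwal, and Yang asks for k representatives of a finite set of answers, given non-negative values and a non-negative impact kernel. Their main theorem states that the greedy algorithm attains at least a $1-1/e$ fraction of the optimum. The usual proof shows that the objective is submodular and then applies the telescoping argument of Nemhauser, Wolsey, and Fisher. We replace both steps by one observation: if k numbers are all at least $x$, and one of them is at least $y$, then their sum is at least $y+(k-1)x$. The resulting proof takes a few lines, invokes no earlier result, and covers the theorem in full. The bound and the closing recurrence are classical. Our contribution is the shorter derivation.

## 1 Introduction

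A system that can show only a few answers to a query should pick answers that are valuable, differ from one another, and stand for many others. Wu et al. [7] formalize this task as the k-DHR problem. Each answer receives an *impact* from its best representative, and the goal is to maximize the weighted total impact. Their Theorem 1 says that choosing the representatives greedily gives a $(1-1/e)$-approximation. The reason can be seen by looking at one answer at a time.

**Example 1** (One Answer, Three Trials). *Let $k=3$. Suppose that an answer $p$ currently receives impact 4, and that the three optimal representatives have impacts 9, 5, and 1 on it. Try adding each of the three, separately, to the current solution. The impact on $p$ becomes 9, 5, and 4, respectively. No trial harms $p$, and one trial serves $p$ as well as the optimum does. The three trials therefore total at least $9+4+4$.*

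The successful trial may differ from answer to answer. This does not matter, because we only use the total over all trials.

**Existing Proofs** Wu et al. prove that their objective is submodular, note that it is monotone, and cite the general theorem of Nemhauser, Wolsey, and Fisher [5]. The shortest complete version of this route that we know has four steps.

- (*Submodularity*) Derive a formula for the marginal gain of a representative, and compare the gains over two nested sets [3, Example 2.4].
- (*Telescoping*) Order the optimal representatives and insert them cumulatively into the current solution. Bound each increment by submodularity, and compare the final union with the optimum by monotonicity [1, Claim 1].
- (*Greedy choice*) Compare the greedy step with the addition of each optimal representative.
- (*Recurrence*) Conclude that each step multiplies the gap to the optimum by at most $1-1/k$.

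**Our Contributions** We replace the first two steps by the count in Example 1 and keep the last two. The proof needs no submodularity, marginal-gain formula, or chain of intermediate sets. It also avoids the dual variables and random assignments used in direct analyses of facility location [2, 8], which are its closest relatives (Section 4). It applies to all non-negative values and kernels, every feasible $k$, and every way of breaking ties.

## 2 The k-DHR Problem

We use the notation of [7]. Let $\mathcal D$ be a finite set, let $g:\mathcal D\to\mathbb R_{\ge0}$ give the values, and let $\mathcal K_s:\mathcal D\to\mathbb R_{\ge0}$ be an impact kernel for each $s\in\mathcal D$. The impact of $s$ on $p$ is $\phi_s(p)=g(s)\,\mathcal K_s(p)$. For $S\subseteq\mathcal D$, put

$$
\Phi_S(p)=\max_{s\in S}\phi_s(p),\qquad 
\mathcal G(S)=\sum_{p\in\mathcal D}g(p)\,\Phi_S(p),
$$

with $\Phi_\varnothing(p)=0$. Enlarging $S$ cannot lower any of these maxima, and so cannot lower $\mathcal G(S)$.

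**(The k-DHR Problem)** *Given an integer $k$ with $1\le k\le|\mathcal D|$, find a $k$-element set $S^*\subseteq\mathcal D$ that maximizes $\mathcal G$.*

## 3 The Greedy Algorithm

Set $S_0=\varnothing$. For $i=0,\dots,k-1$, Greedy picks an element $s\in\mathcal D\setminus S_i$ that maximizes $\mathcal G(S_i\cup\{s\})$, breaking ties arbitrarily, and sets $S_{i+1}=S_i\cup\{s\}$. Its output is $S^G=S_k$.

### 3.1 Approximation Ratio

**Lemma 1.** *For every $S\subseteq\mathcal D$,*

$$
\sum_{s\in S^*}\mathcal G(S\cup\{s\})\;\ge\;\mathcal G(S^*)+(k-1)\,\mathcal G(S).
$$

*Proof.* Fix $p\in\mathcal D$. The $k$ numbers $\Phi_{S\cup\{s\}}(p)$, for $s\in S^*$, are all at least $\Phi_S(p)$, and the one for an $s$ with the largest impact on $p$ is at least $\Phi_{S^*}(p)$. So their sum is at least $\Phi_{S^*}(p)+(k-1)\Phi_S(p)$. Multiply by $g(p)\ge 0$ and sum over $p$. □

**Theorem 1** ([7, Theorem 1]). *For every k-DHR instance as defined in Section 2,*

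$$
\mathcal G(S^G)\;\ge\;\Bigl(1-\frac1e\Bigr)\,\mathcal G(S^*).
$$

*Proof.* Let $0\le i<k$. Every $s\in S^*$ satisfies $\mathcal G(S_{i+1})\ge\mathcal G(S_i\cup\{s\})$: by the greedy choice if $s\notin S_i$, and because $S_i\subseteq S_{i+1}$ otherwise. Lemma 1 thus gives $k\,\mathcal G(S_{i+1})\ge\mathcal G(S^*)+(k-1)\,\mathcal G(S_i)$, that is,

$$
\mathcal G(S^*)-\mathcal G(S_{i+1})\;\le\;\Bigl(1-\frac1k\Bigr)\bigl(\mathcal G(S^*)-\mathcal G(S_i)\bigr).
$$

Apply this $k$ times. Since $\mathcal G(S_0)=0$ and $0\le 1-1/k\le e^{-1/k}$, we get

$$
\mathcal G(S^*)-\mathcal G(S_k)\;\le\;\Bigl(1-\frac1k\Bigr)^k\mathcal G(S^*)\;\le\;\frac1e\,\mathcal G(S^*).\qquad\square
$$

The last line also gives the sharper classical ratio $1-(1-1/k)^k$. The only property of the kernel that we used is non-negativity.

### 3.2 Discussion

The proof above is complete, and nothing in it depends on the following remarks.

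**What Is Saved** Subtracting $k\,\mathcal G(S)$ from both sides of Lemma 1 gives

$$
\sum_{s\in S^*}\bigl(\mathcal G(S\cup\{s\})-\mathcal G(S)\bigr)\;\ge\;\mathcal G(S^*)-\mathcal G(S).
$$

This is the familiar inequality of [5], and the usual proof spends its submodularity and telescoping steps on reaching it. When it is written with values rather than gains, it can be checked term by term at each $p$.

**Submodularity Is Not Used Implicitly** Besides $g\ge0$ and $\Phi_\varnothing=0$, the proof uses two facts about each $p$:

1. $\Phi_S(p)$ does not decrease as $S$ grows.
2. $\Phi_{S^*}(p)=\Phi_{\{s\}}(p)$ for some $s\in S^*$.

These facts do not imply submodularity. To see this, step outside k-DHR and take $\mathcal D=\{a,b,c\}$, $g\equiv1$, and $k=2$. For every $p$, let $\Phi_S(p)$ be 1 if $a\in S$ or $\{b,c\}\subseteq S$, and 0 otherwise. Both facts hold for the optimal set $S^*=\{a,b\}$, so the proof applies. Yet the objective is not submodular, since

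$$
\mathcal G(\{b\})+\mathcal G(\{c\})=0<3=\mathcal G(\{b,c\})+\mathcal G(\varnothing).
$$

In the other direction, our argument depends on the second fact, so it does not reprove the theorem of [5] for arbitrary monotone submodular functions.

## 4 Related Work

**Submodular maximization** The ratio $1-(1-1/k)^k$ for normalized monotone submodular functions is due to Nemhauser, Wolsey, and Fisher [5]. Williamson and Shmoys [6, Section 2.5] give a textbook treatment of sums of maxima by way of diminishing returns, and the recent survey [3] also treats this objective through submodularity. Chakrabarty and Cote [1] give a dual-fitting analysis whose linear program rests on the telescoping inequality. Our deduction of Theorem 1 from Lemma 1 is the standard one from this literature.

**Facility location** The k-DHR objective is a facility-location objective with profits $g(p)\phi_s(p)$. The greedy guarantee for such objectives goes back to Cornuéjols, Fisher, and Nemhauser [2]. They also work client by client, using the current profits as Lagrange multipliers and summing the excesses of each facility over them. This yields a stronger comparison, with a relaxation of the problem. Theorem 1 asks only for a comparison with $S^*$, and Lemma 1 makes it without multipliers or excesses.

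**Coverage and randomized rounding** Averaging over the members of an optimal solution is the standard idea in the analysis of greedy maximum coverage; see Hochbaum and Pathria [4]. The argument closest to ours is Young's analysis of weighted k-medians [8, Section 6]. He samples a facility from a fractional solution and randomly reassigns customers to it. The expected new assignment cost is then a convex combination of the old cost and the fractional cost, which leads to a bicriteria guarantee for the minimization problem. Lemma 1, divided by $k$, is an integral, maximization counterpart of that identity. It needs neither the random process nor a maintained assignment.

## 5 Conclusion

We have proved the greedy guarantee for k-DHR, for all non-negative values and kernels, from a bound on a sum of $k$ numbers and the standard recurrence. Compared with the usual proof, this removes both the verification of submodularity and the telescoping argument. Compared with what can be extracted from [2] or [8], the saving is smaller: the underlying idea is shared, and we remove the auxiliary constructions. We have not seen the derivation published in this form, although an argument this short may well be folklore.

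## References

[1] D. Chakrabarty and L. Cote. A primal-dual analysis of monotone submodular maximization. arXiv:2311.07808, 2023.

[2] G. Cornuéjols, M. L. Fisher, and G. L. Nemhauser. Location of bank accounts to optimize float: An analytic study of exact and approximate algorithms. *Management Science*, 23(8):789–810, 1977. Correction note in 25(8), 1979.

[3] S. Dutta, B. Gharesifard, and S. L. Smith. Submodular optimization with applications to decision and control. arXiv:2606.10192, 2026.

[4] D. S. Hochbaum and A. Pathria. Analysis of the greedy approach in problems of maximum k-coverage. *Naval Research Logistics*, 45(6):615–627, 1998.

[5] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14(1):265–294, 1978.

[6] D. P. Williamson and D. B. Shmoys. *The Design of Approximation Algorithms*. Cambridge University Press, 2011.

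[7] Y. Wu, J. Gao, P. K. Agarwal, and J. Yang. Finding diverse, high-value representatives on a surface of answers. *PVLDB*, 10(7), 2017.

[8] N. E. Young. K-medians, facility location, and the Chernoff-Wald bound. *SODA*, 2000. arXiv:cs/0205047.
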